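# Optimal Convergence Rates of Saddle Point Optimization with Minimization Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saddle point of $f(x,y)$ can be located without gradients by repeatedly minimizing $f(\cdot,y)$ and $-f(x,\cdot)$. We determine exactly how fast this can be done for $f(x,y)=p(x)+x^{\mathrm T}Ay-q(y)$, where $p$ and $q$ are $1$-strongly convex and $\|A\|\le\sigma$. Over all deterministic algorithms, the best dimension-free linear rate per oracle call is the root $\gamma$ of
$$\sigma=\frac2\pi\Big(\frac{\gamma}{1-\gamma^2}+\operatorname{artanh}\gamma\Big).$$
For large $\sigma$, reducing the distance to the saddle point by a factor $e$ therefore takes about $\pi\sigma$ calls. About $\sigma$ calls suffice on quadratic functions, so these are not the worst case. The optimal rate is attained by responding to an explicit weighted average of past oracle outputs. If a linear term may be added to each subproblem, the optimal rate becomes $(1-(1+\sigma^2)^{-1/2})^{1/2}$, and $\pi$ is replaced by $2$. Both rates can be approached with approximate oracles and bounded memory.

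## 1 Introduction

This paper concerns the min–max problem
$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n} f(x,y),\qquad f(x,y)=p(x)+x^{\mathrm T}Ay-q(y),\tag{1}$$
with $1$-strongly convex $p,q$ and an interaction term of size $\|A\|\le\sigma$. Regularized matrix games and regularized empirical risk minimization with smooth losses have this form.

In simulation-based optimization and in robust reinforcement learning [12], one often has a solver for each variable separately and little else. Akimoto [2] studied this situation through minimization oracles. His algorithm computes the responses $\hat x(y)=\arg\min f(\cdot,y)$ and $\hat y(x)=\arg\max f(x,\cdot)$, possibly approximately, and sets
$$(x,y)\leftarrow(1-\eta)(x,y)+\eta\,(\hat x(y),\hat y(x)).\tag{2}$$
With exact oracles and the best learning rate $\eta$, the rate on quadratic functions is $\sigma/\sqrt{1+\sigma^2}$ per iteration. The analysis was developed further in [3]. An earlier linear convergence result using best responses is in [1].

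Faster methods are known. To compare them, call $1/\ln(1/\gamma)$ the *cost* of a method whose distance to the saddle point decreases at rate $\gamma$ per call. For large $\sigma$, the cost of (2) is about $4\sigma^2$. The primal–dual method of Chambolle and Pock [6] can be run with the Bregman divergences of $p$ and $q$ themselves. Each step is then a response to a combination of earlier outputs, and the rate in [7] gives cost about $4\sigma$. Related methods with linear dependence on the interaction appear in [5, 10].

On quadratic functions, alternating the two updates in (2) is successive over-relaxation. Its optimal rate per call is $\sigma/(1+\sqrt{1+\sigma^2})$ [16], with cost about $\sigma$. The lower bound of Zhang, Hong and Zhang [18] has the same rate.

Thus the order of the cost is known, but its value is not. The local analysis in [2] involves only the interaction term of a quadratic approximation, and an exact oracle does not care how hard $p$ or $q$ is to minimize. This suggests a question: *once each variable can be optimized exactly, are quadratic functions the hardest case, and if not, what is the best possible rate?* For gradient methods in smooth strongly convex minimization, the corresponding question was settled by Van Scoy, Freeman and Lynch [15] and Drori and Taylor [8]. We know of no earlier answer for minimization oracles.

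We make two contributions. First, we find the optimal rate for every $\sigma>0$, with an explicit algorithm and a matching lower bound. The optimal cost is $\pi\sigma-\ln(2\pi\sigma)+o(1)$, which improves both the upper bound $4\sigma$ and the lower bound $\sigma$. The lower bound holds for $\mathcal C^\infty$ functions and makes no assumption on how queries are formed.

Second, we find the optimal rate when a linear term may be added to the function handed to the oracle. The cost drops to about $2\sigma$. The lower bound in this model is essentially that of [8]. The new part is an algorithm that attains it when $p$, $q$ and $A$ are all unknown.

## 2 Formulation

**Notation.** We write $z=(x,y)$ and regard $\mathbb R^m$ and $\mathbb R^n$ as orthogonal subspaces, called blocks, of $\mathbb R^{m+n}$. Norms without a subscript are Euclidean or spectral, and $\|\beta\|_M^2=\beta^{\mathrm T}M\beta$.

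**Function Class.** For $\sigma>0$, let $\mathcal F_\sigma$ consist of the functions (1), in all dimensions, with $\|A\|\le\sigma$ and with $p,q$ closed, proper and $1$-strongly convex. Constraints are allowed through the value $+\infty$. General strong convexity constants $\mu_x,\mu_y$ reduce to this case by rescaling, with $\sigma=\|A\|/\sqrt{\mu_x\mu_y}$.

Each $f\in\mathcal F_\sigma$ has a unique saddle point $z^*=(x^*,y^*)$. If $f$ is $\mathcal C^2$, the local interaction parameter $\bar\sigma$ of [2] is at most $\sigma$.

**Suboptimality Error.** The error $G(z)=\max f(x,\cdot)-\min f(\cdot,y)$ satisfies $G(z)\ge\|z-z^*\|^2/2$. Lower bounds on the distance therefore apply to $G$.

**Minimization Oracles.** Given $v$ and $\ell$, an $x$-call and a $y$-call return, respectively,
$$\arg\min_x\ p(x)+x^{\mathrm T}Av+\ell^{\mathrm T}x,\qquad \arg\min_y\ q(y)-v^{\mathrm T}Ay+\ell^{\mathrm T}y.\tag{3}$$
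In the *plain* model, $\ell=0$, so the outputs are $\hat x(v)$ and $\hat y(v)$ as in (2). In the *tilted* model, $\ell$ is arbitrary. An algorithm knows $\sigma$ and a starting point $z_0=(x_0,y_0)$, and learns about $f$ only through the oracles. We put $R=\|z_0-z^*\|$.

**Two Rates.** The function
$$\psi(r)=\frac2\pi\Big(\frac r{1-r^2}+\operatorname{artanh}r\Big)$$
increases from $0$ to $\infty$ on $(0,1)$. Define
$$\gamma^*=\psi^{-1}(\sigma),\qquad \gamma^\circ=\big(1-(1+\sigma^2)^{-1/2}\big)^{1/2}.$$
Partial fractions give an identity that enters both the upper and the lower bound:
$$\frac4\pi\sum_{k\ge0}\frac{r^{2k}}{1-4k^2}=(r^{-1}-r)\,\psi(r).\tag{4}$$

## 3 Algorithm

**Alternating Calls with Memory.** Put $u_t=x_0$ for odd $t\le0$ and $u_t=y_0$ for even $t\le0$, and write $D_t=u_t-u_{t+2}$. For $t=1,2,\dots$, compute
$$v_t=u_{t-1}+\sum_{j=3,5,\dots}\theta_jD_{t-j},\qquad \ell_t=\sum_{j=4,6,\dots}\theta_jD_{t-j}.\tag{5}$$
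Let $u_t$ be the output of (3) for $(v_t,\ell_t)$, using an $x$-call for odd $t$ and a $y$-call for even $t$. The sums in (5) are finite and involve only earlier outputs. After $N$ calls, the algorithm returns the point $z_N$ whose blocks are $u_{N-1}$ and $u_N$.

**Choice of the Weights.** Let $r\in(0,1)$, and let $\mathbb E$ denote integration of an angle $\alpha$ against a probability measure $\nu$ on $[0,\pi]$. For $j\ge1$, set
$$\theta_j=\begin{cases}\ \ r^{2j}+\dfrac2\sigma\,r^j\,\mathbb E\sin j\alpha,& j\text{ odd},\\[2mm] -r^{2j}+2r^j\,\mathbb E\cos j\alpha,& j\text{ even}.\end{cases}\tag{6}$$
We call $(r,\nu)$ *admissible* if $\theta_1=1$ and $\theta_2=0$, that is,
$$2\,\mathbb E\sin\alpha=\sigma(r^{-1}-r),\qquad 2\,\mathbb E\cos2\alpha=r^2.\tag{7}$$

**Plain Method.** Take $r=\gamma^*$ and let $\nu$ have the density
$$\frac1\pi\sum_{k\ge0}r^{2k}\cos2k\alpha=\frac1\pi\operatorname{Re}\frac1{1-r^2e^{2\mathrm i\alpha}}>0.$$
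Then $2\,\mathbb E\cos j\alpha=r^j$ for every even $j\ge2$. Hence all even weights vanish and $\ell_t=0$. For odd $j$,
$$\mathbb E\sin j\alpha=\frac1\pi\sum_{k\ge0}r^{2k}\Big(\frac1{j+2k}+\frac1{j-2k}\Big),$$
so the pair is admissible by (4). Substituting in (6) and using $\psi(r)=\sigma$ gives
$$\theta_j=\frac2{\pi\sigma}\Big(r^{2j}b_j+\sum_{i\ge j}\frac{r^i}i\Big),\qquad b_j=\frac r{1-r^2}+\sum_{i\le j}\frac{r^{-i}}i,$$
where $i$ runs over positive odd integers. Thus $v_t=\sum_{j=1,3,\dots}w_ju_{t-j}$ with
$$w_j=\theta_j-\theta_{j+2}=\frac2{\pi\sigma}\Big((1-r^4)r^{2j}b_j+\frac{r^j}j-\frac{r^{j+2}}{j+2}\Big).\tag{8}$$
These weights are positive and sum to one. Each player responds to a weighted average of the opponent's past moves, as in (2), with (8) in place of geometric weights. In particular, all queries are feasible if $z_0$ is.

**Tilted Method.** Take $r=\gamma^\circ$ and let $\nu$ be the point mass at $\alpha_0=\frac12\arccos(r^2/2)$. Since $4\sin^2\alpha_0=2-r^2$, the first condition in (7) reads $(1+\sigma^2)(1-r^2)^2=1$, which holds. On each parity, $\theta_j$ is a combination of three geometric sequences. Hence (5) can be computed recursively with a fixed number of stored vectors.

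## 4 Convergence Analysis

Let $u_t^*$ be $x^*$ for odd $t$ and $y^*$ for even $t$. All proofs are in Appendix A.

### 4.1 Global Linear Convergence

**Theorem 1.** *Let $(r,\nu)$ be admissible and $f\in\mathcal F_\sigma$. For every $z_0$ and $N\ge1$, algorithm (5) satisfies*
$$\|u_N-u_N^*\|\le3(1+\sigma)^{3/2}\,r^NR.$$
*Moreover, $G(z_N)\le Cr^{2N}R^2$ for $N\ge2$, where $C$ depends only on $\sigma$ and $r$. In particular, the plain method has rate $\gamma^*$ and the tilted method has rate $\gamma^\circ$.*

Following [2], call an oracle *$\epsilon$-approximate* if it reduces the squared distance from its initial point to the exact solution of (3) by the factor $\epsilon$. We start call $t$ from the previous output in the same block, or from that block of $z_0$ if $t\le2$.

**Theorem 2.** *Let $(r,\nu)$ be admissible and $\gamma\in(r,1)$. There are $\epsilon>0$, $J$ and $C$, depending only on $\sigma,r,\gamma$, with the following property. If (5) is run with $\epsilon$-approximate oracles and without the terms $j>J$, then $\|z_N-z^*\|\le C\gamma^NR$ for all $f\in\mathcal F_\sigma$ and $N\ge1$.*

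### 4.2 Lower Bounds

**Theorem 3.** *Let $0<\gamma<\gamma^*$ in the plain model, or $0<\gamma<\gamma^\circ$ in the tilted model. There are $c>0$ and $\kappa<\infty$, depending only on $\sigma$ and $\gamma$, with the following property. For every $N\ge1$ and every deterministic algorithm making $N$ calls, there is $f\in\mathcal F_\sigma$ with $m,n=O(N)$ on which the output $z$ satisfies*
$$\|z-z^*\|\ge c\,\gamma^NR>0.$$
*The functions $p,q$ are $\mathcal C^\infty$, with Hessians between $I$ and $\kappa I$.*

*In the plain model, the same bound holds for $N$ rounds of $P$ simultaneous calls, with $m,n=O(PN)$, even if the oracles also report optimal values.*

Let $\mathcal E_N$ be the infimum, over deterministic algorithms making $N$ calls, of the worst value of $\|z-z^*\|/R$ on $\mathcal F_\sigma$. Theorems 1 and 3 give the main result.

**Corollary 4.** *For every $\sigma>0$, the limit $\lim_{N\to\infty}\mathcal E_N^{1/N}$ equals $\gamma^*$ in the plain model and $\gamma^\circ$ in the tilted model.*

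### 4.3 Discussion

With $\gamma^*=e^{-s}$, the equation $\psi(\gamma^*)=\sigma$ becomes $\pi\sigma=1/\sinh s+\ln\coth(s/2)$. Hence the cost is $1/s=\pi\sigma-\ln(2\pi\sigma)+o(1)$. The following costs are computed from the rate formulas.

| Method and class | $\sigma=1$ | $\sigma=10$ | $\sigma\to\infty$ |
|---|---|---|---|
| Update (2), quadratic $f$ [2] | 5.77 | 402 | $4\sigma^2$ |
| Bregman primal–dual bound on $\mathcal F_\sigma$ [6, 7] | 4.16 | 40.0 | $4\sigma$ |
| **Optimal on $\mathcal F_\sigma$, plain** | **1.88** | **27.4** | $\pi\sigma$ |
| **Optimal on $\mathcal F_\sigma$, tilted** | **1.63** | **19.1** | $2\sigma$ |
| Quadratic $f$ [16, 18] | 1.13 | 10.0 | $\sigma$ |

For strong interaction, a quadratic model underestimates the global cost by the factor $\pi$. This does not conflict with faster local convergence on a fixed $\mathcal C^2$ function, because the hard function depends on $N$.

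The last part of Theorem 3 compares simultaneous and alternating updates. A method that calls both oracles at once, as (2) does, has rate at best $\gamma^*$ per *pair* of calls. The alternating method achieves this rate per call.

The constants $\pi$ and $2$ come from the same moment problem. By (7), a larger $\mathbb E\sin\alpha$ lets a given rate tolerate a larger interaction. With tilts, only $\mathbb E\cos2\alpha$ is prescribed, and a point mass is best by the Cauchy–Schwarz inequality. Without tilts, all even cosine moments are prescribed. They determine $\mathbb E\sin\alpha$, which tends to $1/\pi$ rather than $1/2$ as $r\to1$.

The proof of Theorem 1 starts from the weighted off-by-one inequality of Lessard, Recht and Packard [9], an instance of the multipliers of Zames and Falb [17]. Such multipliers have been used to design gradient methods [14, 15]. Probability measures on a circle also describe the exact rate of Nesterov's method [13]. The proof of Theorem 3 uses the standard devices of zero chains and adversarial rotations [4, 11]. Its new ingredient is a chain whose norm is given by the square root of a discrete Laplacian, with convex terms that cancel the long-range effects of that norm.

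## 5 Summary and Final Remarks

We determined the optimal linear rates of saddle point optimization with plain and tilted minimization oracles under bilinear interaction. Both are slower than the rate on quadratic functions. The plain optimum is reached by alternating the updates in (2) and changing their averaging weights.

Several questions remain.

(I) The lower bounds also apply to strongly convex–concave functions with a nonconstant mixed Hessian of norm at most $\sigma$. Theorem 1 uses bilinearity, and we do not know the exact rate for that larger class.

(II) The constant $\kappa$ in our construction grows as $\gamma$ approaches the optimal rate. We have not determined the optimal rate for a prescribed $\kappa$.

(III) Theorem 3 does not cover randomized algorithms.

(IV) Our weights require $\sigma$. It would be useful to adapt them online, as [2] does for $\eta$.

## A Proofs

Let $S(x,y)=(-Ay,A^{\mathrm T}x)$. This operator is skew-symmetric, exchanges the blocks, and has norm at most $\sigma$.

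Consider the vector space of sequences $\mathbf u=(u_t)_{t\in\mathbb Z}$ that lie in the $x$-block for odd $t$ and the $y$-block for even $t$, are $2$-periodic on $t\le0$, and vanish for large $t$. For such a sequence, define $D_t,v_t,\ell_t$ for all $t$ as in (5), and put
$$Q(\mathbf u)=\sum_{t\in\mathbb Z}r^{-2t}\,\langle u_t+\ell_t-Sv_t,\ D_t\rangle.\tag{9}$$
Only finitely many $D_t$ are nonzero.

**Lemma 5.** *If $(r,\nu)$ is admissible, the quadratic form $Q$ is nonnegative. Hence $\sqrt Q$ is a seminorm.*

*Proof.* Set $\theta_j=1$ for $j\le0$. Since $\theta_1=1$, $\theta_2=0$ and $u_t=\sum_{k\ge0}D_{t+2k}$, we have
$$v_t=\sum_{j\text{ odd}}\theta_jD_{t-j},\qquad u_t+\ell_t=\sum_{j\text{ even}}\theta_jD_{t-j},$$
with $j$ of both signs. Let $d_t=r^{-t}D_t$ and
$$U_j=\sum_t\langle d_{t-j},d_t\rangle,\qquad V_j=\sum_t\langle Sd_{t-j},d_t\rangle.$$
Then $U_{-j}=U_j$ and $V_{-j}=-V_j$. Pairing $j$ with $-j$ and using (6) gives
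$$\begin{aligned}Q&=U_0+\sum_{j=2,4,\dots}(\theta_jr^{-j}+r^j)U_j-\sum_{j=1,3,\dots}(\theta_jr^{-j}-r^j)V_j\\&=\mathbb E\Big[U_0+2\sum_{j=2,4,\dots}U_j\cos j\alpha-\frac2\sigma\sum_{j=1,3,\dots}V_j\sin j\alpha\Big].\end{aligned}$$
Put $X=\sum_{t\text{ odd}}d_te^{\mathrm it\alpha}$ and $Y=\sum_{t\text{ even}}d_te^{\mathrm it\alpha}$. The expression in brackets equals
$$\|X\|^2+\|Y\|^2-\frac2\sigma\operatorname{Im}(X^{\mathrm T}S\overline Y)\ \ge\ (\|X\|-\|Y\|)^2.\qquad\square$$

### A.1 Proof of Theorem 1

The algorithm commutes with translations, so assume $z^*=0$. The linear terms produced by the translation are absorbed into $p$ and $q$. After subtracting constants, both have minimum value $0$ at the origin. Then
$$h(z)=p(x)+q(y)-\|z\|^2/2$$
is convex and nonnegative, with $h(0)=0$.

By (3), $Sv_t-\ell_t-u_t$ is a subgradient at $u_t$ of $h$ restricted to the block of $u_t$. For $t\ge1$ and every $u'$ in that block,
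$$\langle u_t+\ell_t-Sv_t,\ u_t-u'\rangle\le h(u')-h(u_t).\tag{10}$$

For $N\ge0$, let $\mathbf u^N$ be the sequence of the algorithm with $u_t$ replaced by $0$ for $t>N$. This leaves $v_t$ and $\ell_t$ unchanged for $t\le N$, and only $-1\le t\le N$ contribute to $Q(\mathbf u^N)$. By (10), the terms with $t\ge1$ sum to at most
$$\sum_{t=1}^Nr^{-2t}\big(h(u^N_{t+2})-h(u_t)\big)\le-(1-r^4)\sum_{t=1}^Nr^{-2t}h(u_t).$$

The terms $t=-1,0$ are
$$r^2\langle x_0-Sy_0,\ x_0-u_1^N\rangle+\langle y_0-Sx_0,\ y_0-u_2^N\rangle.\tag{11}$$
From $|\sin3\alpha|\le3\sin\alpha$ and (7),
$$|\theta_3|\le r^6+3r^2(1-r^2)=1-(1-r^2)^3\le1.$$
We have $\ell_1=\ell_2=0$, $v_1=y_0$ and $v_2=u_1+\theta_3(x_0-u_1)$. Taking $u'=0$ in (10) gives $\|u_1\|\le\sigma R$ and $\|u_2\|\le\sigma(1+2\sigma)R$. So (11) is at most $2(1+\sigma)^3R^2$, and
$$Q(\mathbf u^N)+(1-r^4)\sum_{t=1}^Nr^{-2t}h(u_t)\le2(1+\sigma)^3R^2.\tag{12}$$

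For $N\ge1$, the only possibly nonzero entry of $\mathbf u^N-\mathbf u^{N-1}$ is $u_N$. By (9), the value of $Q$ on this sequence is $r^{-2N}\|u_N\|^2$. Lemma 5 and (12) yield
$$r^{-N}\|u_N\|\le\sqrt{Q(\mathbf u^N)}+\sqrt{Q(\mathbf u^{N-1})}\le2\sqrt2\,(1+\sigma)^{3/2}R.$$

Finally, $p,q\ge\|\cdot\|^2/2$ implies $G(z)\le h(z)+(1+\sigma^2)\|z\|^2/2$. Since $h(z_N)=h(u_{N-1})+h(u_N)$, the bound on $G$ follows from (12) and Lemma 5. $\square$

### A.2 Proof of Theorem 2

Again let $z^*=0$. Write $\tilde u_t$ for the actual output of call $t$ and $u_t$ for the exact solution of the same subproblem, with $\tilde u_t=u_t$ for $t\le0$. Take $J\ge3$ and suppose that $\xi=\sqrt\epsilon+(r/\gamma)^J\le1$. Fix $N$ and put
$$W=\max_{-1\le t\le N}\gamma^{-t}\max(\|u_t\|,\|\tilde u_t\|).$$
Implied constants below depend only on $\sigma,r,\gamma$.

The oracle condition gives $\|\tilde u_t-u_t\|\le2\sqrt\epsilon\,W\gamma^{t-2}$, and (6) gives $|\theta_j|=O(r^j)$. Hence the actual inputs of call $t\le N$ differ by $O(\xi W\gamma^t)$ from the vectors $v_t,\ell_t$ obtained by applying the full sums (5) to $(u_t)$.

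For $k\le N$, inequality (10) with $u'=u^k_{t+2}$ therefore holds up to an error $O(\xi W^2\gamma^{2t})$. The terms (11) are still $O(R^2)$, because $u_1$, $\tilde u_1$ and $u_2$ are $O(R)$. Summing as before,
$$Q(\mathbf u^k)=O\big(R^2+\xi W^2(\gamma/r)^{2k}\big).$$

The seminorm argument gives $\|u_k\|=O(Rr^k+\sqrt\xi\,W\gamma^k)$, and the same bound follows for $\tilde u_k$. Thus $W\le C_1R+C_2\sqrt\xi\,W$ with constants independent of $N$. Choosing $\epsilon$ and $J$ so that $C_2\sqrt\xi\le1/2$ gives $W\le2C_1R$. $\square$

### A.3 Proof of Theorem 3

Let $T=N+1$. Let $E_k\subseteq\mathbb R^T$ be the span of the first $k$ coordinate vectors, with $E_0=\{0\}$. For $\rho\in(0,1)$, put $a_t=\rho^t-\rho^{T+1}$ and $a=(a_1,\dots,a_T)$. Then $a_{T+1}=0$, and $(1-\rho)\rho^t\le a_t\le\rho^t$ for $t\le T$. The point $a$ will be the starting point and $0$ the solution.

**Lemma 6.** *Let $\delta>0$ and $L\ge1$. Let $M\succeq\delta I$ be a symmetric $T\times T$ matrix with nonpositive off-diagonal entries, $|M_{st}|\le L$, and $M_{st}=0$ for $|s-t|>L$. Suppose that*
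$$\sum_{s=t}^TM_{ts}a_s+\delta\rho^t\le c_t\le L\rho^t\qquad(1\le t\le T).\tag{13}$$
*Then there is a $\mathcal C^\infty$ function $g$ with $\nabla g(0)=0$ and $M\preceq\nabla^2g\preceq\kappa M$ such that*
$$\partial_tg(\beta)=c_t\quad\text{whenever }\beta_s=a_s\text{ for all }s\ge t.\tag{14}$$
*Here $\kappa$ depends only on $\rho,\delta,L$. The function $g$ is a sum of terms, each involving one coordinate or a pair $s,t$ with $M_{st}\ne0$.*

*Proof.* Choose a smooth $\chi$ that vanishes on $(-\infty,-1]$, with $\chi''\ge0$ and $\chi''(s)+\chi''(-s)=1$. Then $\chi'(s)-\chi'(-s)=s$. For $K\ge2$, the function
$$\omega(b,b')=K^{-3}\chi\big(Kb+2+K^2(b'-1)\big)+K^{-1}\chi(-Kb-1-b')$$
is convex with bounded Hessian. Differentiation gives
$$\nabla\omega(0,0)=0,\qquad \partial_2\omega(b,1)=b+\frac2K\ \ (b\in\mathbb R),\qquad \partial_1\omega(1,1)=\frac{K+2}{K^2}.$$
Define
$$g(\beta)=\frac12\beta^{\mathrm T}M\beta+\sum_{s<t}|M_{st}|\,a_sa_t\,\omega\Big(\frac{\beta_s}{a_s},\frac{\beta_t}{a_t}\Big)+\frac12\sum_t\lambda_t\beta_t^2.$$
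Suppose $\beta_s=a_s$ for $s\ge t$. For each $s<t$, the terms $M_{ts}\beta_s$ and $|M_{st}|\beta_s$ in $\partial_tg$ cancel, leaving
$$\partial_tg(\beta)=\sum_{s\ge t}M_{ts}a_s+\frac2K\sum_{s<t}|M_{st}|a_s+\frac{K+2}{K^2}\sum_{s>t}|M_{st}|a_s+\lambda_ta_t.$$
The two middle terms total at most $4L^2\rho^{t-L}/K$. Choose $K$ so that this is at most $\delta\rho^t$. By (13), some $\lambda_t\ge0$ then gives (14).

The numbers $K$ and $\lambda_t$, and the ratios $a_s/a_t$ for $|s-t|\le L$, are bounded in terms of $\rho,\delta,L$. So $\nabla^2g-M$ is positive semidefinite and banded, with uniformly bounded entries. Together with $M\succeq\delta I$, this gives $\kappa$. $\square$

For such $M$, every $\beta\in a+E_k$ with $k<T$ satisfies
$$\|\beta\|_M\ge\sqrt\delta\,a_{k+1}\ge c'\rho^k\|a\|_M,\tag{15}$$
where $c'>0$ depends only on $\rho,\delta,L$.

**Plain model: the norm.** Take $\rho=\gamma$, and define $\delta>0$ by $4\delta=(\rho^{-1}-\rho)(\sigma-\psi(\rho))$. For $s,t\in\mathbb Z$, let
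$$\Gamma_{st}=\frac1{2\pi}\int_{-\pi}^{\pi}2|\sin\alpha|\,e^{\mathrm i(s-t)\alpha}\,d\alpha=\begin{cases}\dfrac4{\pi(1-(s-t)^2)},&s-t\text{ even},\\[2mm]0,&s-t\text{ odd}.\end{cases}$$
Its off-diagonal entries are nonpositive. Choose $L$ with $\sum_{|s|>L}|\Gamma_{0s}|\le\delta$, and at least as large as $4/\pi+2\delta$ and $\sigma/\rho$. Delete the entries of $\Gamma$ with $|s-t|>L$ and add $2\delta$ to the diagonal. Call the result $\bar M$, and let $M$ be its restriction to $\{1,\dots,T\}$. The deleted part has norm at most $\delta$, so $\bar M\succeq\Gamma+\delta I\succeq\delta I$.

Put $c_t=\sigma(\rho^{-1}-\rho)\rho^t$. For $t\le T<s$, the product $\bar M_{ts}(\rho^s-\rho^{T+1})$ is nonnegative. Also $\sum_{s\ge t}\bar M_{ts}\ge\sum_{s\ge t}\Gamma_{ts}=2/\pi>0$. Using these facts and then (4),
$$\sum_{s=t}^TM_{ts}a_s\le\sum_{s\ge t}\bar M_{ts}\rho^s\le\rho^t\big((\rho^{-1}-\rho)\psi(\rho)+3\delta\big)=c_t-\delta\rho^t.$$
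Thus Lemma 6 applies.

**Plain model: the chain.** Let $x$ and $y$ be the odd and even parts of $\beta$. Since $M$ does not connect different parities, $g(\beta)=p(x)+q(y)$. With the convention $\beta_0=\beta_{T+1}=0$, set
$$f(\beta)=p(x)+\sigma\sum_{t\text{ odd}}\beta_t(\beta_{t+1}-\beta_{t-1})-q(y).$$
The central difference has a Fourier symbol of modulus $2|\sin\alpha|$. By Parseval's identity and the Cauchy–Schwarz inequality, the sum is at most $\|x\|_\Gamma\|y\|_\Gamma\le\|x\|_M\|y\|_M$ in absolute value. Hence $f\in\mathcal F_\sigma$ in $M$-orthonormal coordinates, and its saddle point is $0$.

The pair of responses $\hat\beta$ to a point $\beta$ is the unique solution of
$$\partial_tg(\hat\beta)=\sigma(\beta_{t-1}-\beta_{t+1}),\qquad1\le t\le T.\tag{16}$$
We claim that
$$\beta\in a+E_k\ \Longrightarrow\ \hat\beta\in a+E_{k+1}.\tag{17}$$
By strong convexity, some point of $a+E_{k+1}$ satisfies the equations with $t\le k+1$. For $t\ge k+2$, the left side of (16) at that point is $c_t$ by (14). The right side is $\sigma(a_{t-1}-a_{t+1})=c_t$. So that point is $\hat\beta$.

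**Plain model: arbitrary algorithms.** By translation, assume $z_0=0$. Apply Gram–Schmidt to the coordinate vectors in the $M$-inner product, obtaining $e_1',\dots,e_T'$. This preserves parity and the spaces $E_k$. For orthonormal $o_1,\dots,o_T\in\mathbb R^{m+n}$, in the $x$-block for odd indices and the $y$-block for even ones, define
$$f_o(z)=f\Big(a+\sum_t\langle o_t,z\rangle e_t'\Big)+\frac12\|x_\perp\|^2-\frac12\|y_\perp\|^2,$$
where $\perp$ denotes the component orthogonal to all $o_t$. Then $f_o\in\mathcal F_\sigma$ has the required Hessian bounds, and $R=\|a\|_M$.

In round $k$, choose $o_k$ orthogonal to the earlier $o_t$ and to all queries made so far, including those of round $k$. These queries then correspond to points of $a+E_{k-1}$. By (17), the answers lie in the span of $o_1,\dots,o_k$. Neither the answers nor the optimal values depend on later choices, so the construction is consistent.

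Finally, choose $o_T$ orthogonal to the earlier $o_t$, all queries and the output. Dimensions $m=n=(P+1)(N+1)$ suffice. The output corresponds to a point of $a+E_N$, and (15) gives the bound.

**Tilted model.** We recover the rate of [8] from Lemma 6 and use one chain for each oracle. Take $\rho=\gamma^2$. The assumption $\gamma<\gamma^\circ$ is equivalent to $\sigma^2(1-\rho)^2/\rho>2-\rho$.

Let $M$ be tridiagonal, with diagonal entries $2+\delta$ and adjacent entries $-1$. Put $c_1=4\rho$ and $c_t=-\sigma^2(Ma)_t$ for $t\ge2$. Then
$$\sum_{s\ge t}M_{ts}a_s\le(2+\delta-\rho)\rho^t,\qquad c_t=\sigma^2\big((1-\rho)^2\rho^{t-1}-\delta a_t\big)\quad(t\ge2).$$
So (13) holds for small $\delta$ and large $L$, both independent of $T$. With $g$ from Lemma 6, let $\tilde g(\beta)=g(\beta)+\sigma^2a^{\mathrm T}M\beta$. This function has two properties.

- The minimizer of $\tilde g(\beta)+\frac{\sigma^2}2\|\beta-a\|_M^2$ is $0$.
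- If $\ell\in E_k$, the minimizer of $\tilde g(\beta)-\ell^{\mathrm T}M\beta$ lies in $a+E_{k+1}$. This follows as in (17), because $M\ell\in E_{k+1}$ and $\partial_t\tilde g=0$ on $a+E_{k+1}$ for $t\ge k+2$.

For $i=1,2$, take an orthonormal family $(o^i_t)$ in $\mathbb R^{2T}$ and define
$$g_i(w)=\tilde g\Big(a+\sum_t\langle o^i_t,w\rangle e_t'\Big)+\frac12\|w_\perp\|^2,$$
with $e_t'$ obtained from the present $M$. For $x=(x_1,x_2)$ and $y=(y_1,y_2)$, set
$$f(x,y)=g_1(x_1)+\tfrac12\|x_2\|^2+\sigma x^{\mathrm T}y-\tfrac12\|y_1\|^2-g_2(y_2).$$
This function lies in $\mathcal F_\sigma$ and has the required Hessian bounds. By the first property, $x_1^*$ and $y_2^*$ both correspond to $\beta=0$. Also $y_1^*=\sigma x_1^*$ and $x_2^*=-\sigma y_2^*$, so $R=\sqrt{2(1+\sigma^2)}\,\|a\|_M$.

An $x$-call reveals only the minimizer of $g_1-\langle\ell,\cdot\rangle$ for one vector $\ell$ determined by the query. A $y$-call does the same for $g_2$. At the $k$-th call involving $g_i$, choose $o_k^i$ orthogonal to its predecessors and to all vectors $\ell$ used with $g_i$ so far, including the current one. By the second property, the answer does not depend on later choices.

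At the end, choose the remaining $o^i_t$ in the same way and also orthogonal to the corresponding part of the output. One of the two chains has received $k\le N/2$ calls, and its part of the output corresponds to a point of $a+E_k$. Since $\rho^k\ge\gamma^N$, inequality (15) completes the proof. $\square$
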